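# On the exact limits of predicting the behavior of rational agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foster and Young showed that rational players who are unsure of one another's payoffs cannot learn to predict one another in games close to a zero-sum game whose equilibria are all completely mixed. We determine the full extent of this phenomenon, for every finite game and all discount factors below one. Call an equilibrium of the repeated game *neutral* if, whenever a player randomizes, each action he uses leads to the same discounted distribution of outcomes. Apart from a null set of payoffs, prediction can be learned if and only if a neutral equilibrium exists. Where none exists, the long-run forecast error is at least a positive constant that does not depend on the learning rules. A single profile of learning rules succeeds in almost all the remaining games. In particular, the impossibility holds near a zero-sum game exactly when that game has no saddle point. For matching pennies with discount factor $\delta$, it persists until the range of payoff uncertainty reaches $3(1-\delta)$, to first order.

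## Where Rationality and Prediction Conflict

A rational player in a repeated game forecasts his opponents' behavior and responds optimally. If all forecasts are correct, play is in equilibrium. It is therefore important to know when experience can make the forecasts correct.

Foster and Young (1) found games in which it cannot. Take a two-person zero-sum game whose equilibria all have full support, and add small, permanent, privately observed shocks to the payoffs. They proved that, whatever the learning rules, almost surely someone's mean square forecast error fails to vanish and play fails to approach equilibrium. Their theorem does not say which other games behave this way, how small the shocks must be, or whether the error stays away from zero.

In this article we replace their sufficient condition by one that is necessary and sufficient. It applies to any number of players, any finite action sets, and any discount factors below one, equal or not.

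**An Example.** A player who randomizes must be indifferent. If his payoffs were drawn from a density, a coincidence among them has probability zero, so his indifference must be of a kind that holds whatever his payoffs are. For a myopic player this is impossible. A forward-looking player, however, may be choosing only the order in which things happen.

Let both players have discount factor $\delta=(\sqrt5-1)/2$, so that $1=\delta+\delta^2$, and consider the following game.

| | L | M | R |
|---|---|---|---|
| A | −19, 2 | 4, 0 | 21, −20 |
| B | 21, −20 | 4, 0 | −19, 2 |
| C | −20, −20 | 0, 5 | −20, −20 |

Suppose that player 2 always plays M, while every four periods player 1 tosses a fair coin to choose between the sequences ABBC and BAAC. The two sequences give each outcome the same discounted weight. (The device is familiar from expansions in noninteger bases (2).) Player 1 is therefore indifferent between them, however his payoffs are perturbed.

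This play can be sustained by minimax threats. The minimax payoffs are 1 for player 1 and 0 for player 2. On a path in column M, let $y$ be the discounted frequency of C from the current period on. Player 1 conforms if and only if $4(1-y)\ge4(1-\delta)+\delta$, that is, $y\le3\delta/4\approx0.464$. Player 2 is tempted only when she knows which of A and B is coming, and then she conforms if and only if $y\ge2(1-\delta)/5\approx0.153$. In the four periods of the cycle, $y$ is about $0.106$, $0.171$, $0.276$, and $0.447$. The coin removes her temptation in the first period, so all constraints hold strictly.

The coin cannot be dispensed with. A deterministic equilibrium path contains no outcome paying player 2 the amount $-20$, because she could not recover her minimax payoff. It then contains no outcome paying player 1 the amount $-19$, for the same reason. So it lies in column M, and player 2's constraint forces it to use C. But just after C we have $y\le(3\delta/4-1+\delta)/\delta\approx0.132$, which is too small for any pure row to be played. The same conclusions hold in all nearby games.

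Our theorem says that prediction can be learned in almost all these nearby games, and that the kind of randomization just described is the only kind that helps.

The argument that indifference has probability zero is due to Jordan (3), who treated myopic players. Foster and Young (1) extended it to forward-looking players by ruling out long runs of randomization. The negative half of our theorem develops their idea. Kalai and Lehrer (4) showed that prediction is learned when beliefs contain a grain of truth. We use their observation that optimal play against forecasts that are correct on the path reproduces an equilibrium path. Nachbar (5, 6) showed that prediction and optimization conflict for sufficiently diverse sets of strategies. Norman (7) obtained positive results for a class that includes coordination games by requiring only optimal play to be learnable.

Other positive results change the model. Foster and Young (8) and Noguchi (9) obtain approximate equilibrium when responses are smoothed, and we borrow from them the alternation of tests with long spells of play. Wyeth, Hutter, Leike, and Taylor (10) construct priors with a grain of truth for a countable class of games. Finally, Cavounidis *et al.* (11) ask which randomizations survive changes in the discount factor. Neutrality is the analogous requirement for changes in payoffs.

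**The Learning Model.** We use the model of ref. 1. There are $n\ge2$ players. Player $i$ has a finite set $X_i$ of at least two actions, a discount factor $\delta_i\in[0,1)$, and a payoff vector $u_i\in\mathbb R^X$, where $X=\prod X_i$. The action sets and discount factors are fixed. A *game* is a point $u=(u_1,\dots,u_n)$, and "almost every" refers to Lebesgue measure.

Let $\Delta_i$ be the set of mixtures on $X_i$, and put $\Delta=\prod_j\Delta_j$ and $\Delta_{-i}=\prod_{j\ne i}\Delta_j$. The best-reply and minimax payoffs are
$$b_i(q)=\max_a u_i(a,q)\quad(q\in\Delta_{-i}),\qquad v_i=\min_{q\in\Delta_{-i}}b_i(q).$$

Actions are publicly observed. Let $H$ be the set of finite histories, $|h|$ the length of $h$, and $\varnothing$ the empty history. A *profile* is a map $\sigma:H\to\Delta$. The profiles form a compact metrizable space in the product topology. The continuation of $\sigma$ after $h$ is $\sigma^h$, and $h$ is *on the path* if it has positive probability under $\sigma$. Writing $\mathbf 1_x$ for the point mass at $x$, and $x^t$ for the outcome in period $t$, define
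$$\pi_i(\sigma)=E_\sigma\Big[(1-\delta_i)\sum_{t\ge1}\delta_i^{t-1}\mathbf 1_{x^t}\Big].$$
Player $i$'s payoff is $u_i\cdot\pi_i(\sigma)$. Let $\pi_i(\sigma,a)$ be the same vector when $i$'s first move is replaced by $a$. Both vectors are continuous in $\sigma$.

A learning rule for $i$ is a *forecasting function* $f_i:H\to\Delta_{-i}$. As in ref. 1, it is arbitrary except that it does not depend on the realized payoffs. Every such function arises from a prior by Bayesian updating (4). A strategy $g_i:H\to\Delta_i$ is *rational* if after every history its continuation maximizes $i$'s payoff against that of $f_i$. The pair $(g_i,f_i)$ is itself a profile, namely the one that $i$ believes is being played.

**Prediction.** Let $h^t$ be the realized history of length $t$, and put $e(h)=\sum_i|f_i(h)-g_{-i}(h)|^2$. The players *learn to predict* if
$$\frac1T\sum_{t<T}e(h^t)\to0.\tag{1}$$

An *equilibrium* is a profile whose continuation strategies are mutual best replies at every history on its path. When all $\delta_i>0$, this is just Nash equilibrium of the repeated game. Let $Q(u)\subset\Delta$ consist of the mixtures used on the paths of equilibria. Play *approaches equilibrium* if
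$$\frac1T\sum_{t<T}d\big(g(h^t),Q(u)\big)^2\to0,\tag{2}$$
where $d$ is Euclidean distance. These are the two criteria of ref. 1.

**A Characterization Theorem.** A profile $\sigma$ is *neutral for $i$ at $h$* if
$$\pi_i(\sigma^h,a)=\pi_i(\sigma^h)\quad\text{for every }a\text{ in the support of }\sigma_i(h).$$
It is *neutral* if this holds for all players at all histories on its path. The definition does not involve payoffs. Let $N$ be the set of games that have a neutral equilibrium.

**Theorem.** *The set $N$ is closed, and the following hold.*

*(i) For every compact set $C$ of games disjoint from $N$ there is $c>0$ with this property. For all forecasting functions, for almost every $u\in C$, and for all rational strategies,*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}e(h^t)\ge c\quad\text{with probability one.}$$

*(ii) There are forecasting functions, and rational strategies in which each player uses only his own payoffs, such that for almost every $u\in N$, with probability one, the players learn to predict and play approaches equilibrium.*

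Thus, if payoffs are drawn from any density, the greatest attainable probability of learning to predict is exactly the probability of $N$. Part (ii) concerns what is possible in principle. Its forecasts are designed jointly, and indifferent players break ties as their opponents expect. The constant in part (i) comes from compactness and is not explicit.

The criterion is simplest for impatient players. An action has discounted weight at least $1-\delta_i$ if $i$ plays it now, and at most $\delta_i$ otherwise. Neutral randomization by $i$ therefore requires
$$\delta_i\ge1/2.\tag{3}$$
So when all $\delta_i<1/2$, the set $N$ consists of the games having an equilibrium with a deterministic path. The example shows that this description fails in general.

Now let $u^0$ be a two-person zero-sum game, and put $\bar\delta=\max(\delta_1,\delta_2)$. Let $C_\lambda$ be the cube of games whose payoffs differ from those of $u^0$ by at most $\lambda/2$. This is the range of the perturbations in ref. 1. The function
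$$\Gamma(q)=\max_a u_1^0(a,q_2)+\max_a u_2^0(q_1,a)$$
is nonnegative and vanishes exactly at the one-shot equilibria of $u^0$. Put
$$\gamma=\max_{j=1,2}\min\{\Gamma(q):q_j\text{ is pure}\},\qquad\gamma'=\min\{\Gamma(q):q\text{ is not completely mixed}\}.$$
Then $\gamma'\le\gamma$. We have $\gamma>0$ exactly when $u^0$ has no pure saddle point, and $\gamma'>0$ exactly under the hypothesis of ref. 1.

**Corollary 1.** *(a) If $\lambda<(1-\bar\delta)\gamma/2$, then $C_\lambda$ is disjoint from $N$, so part (i) applies. If $u^0$ has a pure saddle point, then $C_\lambda\cap N$ has positive measure for every $\lambda>0$.*

*(b) If $\lambda<(1-\bar\delta)\gamma'/2$, then the conclusion of part (i) holds on $C_\lambda$ also with $d(g(h),Q(u))^2$ in place of $e(h)$.*

This contains both conclusions of the theorem of ref. 1. It adds an explicit range of $\lambda$ and positive lower limits that are uniform over learning rules. The order $1-\bar\delta$ cannot be improved.

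**Corollary 2.** *Let $u^0$ be matching pennies with payoffs $\pm1$, and let $\delta_1=\delta_2=1-\varepsilon$. There is a constant $A$ such that, for small $\varepsilon$, the set $C_\lambda\cap N$ is empty if $\lambda\le3\varepsilon-A\varepsilon^2$ and has positive measure if $\lambda\ge3\varepsilon+A\varepsilon^2$.*

**Proof of the Theorem.** Part (i) rests on the fact that almost every type of player regards his own randomizations as neutral. Part (ii) is harder. The forecasts cannot depend on the game, so the players must try out candidate equilibria for finite lengths of time. But cutting an equilibrium short destroys the exact indifference on which it relies. Lemmas 4–7 show how to end a trial with indifference intact and all other incentives strict.

We begin with the equilibrium conditions. Put
$$\psi_i(\sigma)=u_i\cdot\pi_i(\sigma)-(1-\delta_i)b_i(\sigma_{-i}(\varnothing))-\delta_iv_i.$$
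Let $E(u)$ be the set of neutral profiles such that
$$\psi_i(\sigma^h)\ge0\quad\text{for all }i\text{ and all }h\text{ on the path.}\tag{4}$$

**Lemma 1.** *Every equilibrium satisfies Eq. 4, and every member of $E(u)$ agrees on its path with a neutral equilibrium. The correspondence $E$ has a closed graph. Hence $N=\{u:E(u)\ne\emptyset\}$, and $N$ is closed.*

*Proof.* By choosing a one-period best reply at all times, a player gets $b_i$ now and at least $v_i$ in each later period. This gives Eq. 4.

Given $\sigma\in E(u)$, let a player who alone leaves the path be minimaxed forever. On the path, every action in his support yields $u_i\cdot\pi_i(\sigma^h)$ by neutrality, and no other action yields more by Eq. 4. By dynamic programming this is an equilibrium.

Finally, a history or action that has positive probability under a limit of profiles eventually has positive probability along the sequence. The conditions defining $E$ therefore pass to limits. Since the space of profiles is compact, $N$ is closed. ∎

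Call a set $K$ of profiles *invariant* if it contains all on-path continuations of its members. Let $S(K)$ be the set of outcomes that have positive first-period probability under some member of $K$.

**Lemma 2.** *Let $K$ be a compact invariant set of neutral profiles, let $x\in S(K)$, and let $j$ be a player. There is a nonempty relatively open $O\subset K$ on which, in the first period, $x$ has positive probability and $j$ plays $x_j$ for sure. The set $O$ depends on $j$ only through $\delta_j$.*

*Proof.* Let $M=\max_K\pi_j(\sigma)(x)>0$ and $O=\{\sigma\in K:\pi_j(\sigma)(x)>\delta_jM\}$. If $x$ has first-period probability zero, then $\pi_j(\sigma)(x)\le\delta_jM$. If $j$ uses an action $a\ne x_j$, then $\pi_j(\sigma)(x)=\pi_j(\sigma,a)(x)\le\delta_jM$. ∎

**Lemma 3.** *Fix $f_i$. For almost every $u_i$, every rational $g_i$, and every $h\in H$, the profile $(g_i,f_i)$ is neutral for $i$ at $h$, and $\psi_i((g_i,f_i)^h)\ge0$.*

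*Proof.* The optimal payoff after $h$ is the supremum of $u_i\cdot\pi$ over a bounded set of attainable vectors $\pi$, and this set does not depend on $u_i$. The optimal payoff is thus a finite convex function of $u_i$, and each maximizing $\pi$ is a subgradient. A finite convex function on Euclidean space is differentiable almost everywhere (ref. 12, Theorem 25.5). As $H$ is countable, for almost every $u_i$ the maximizing vector is unique at every $h$.

Any action in the support of $g_i(h)$, followed by $g_i$, is optimal and so produces this vector. The inequality follows as in Lemma 1. ∎

*Proof of part (i).* Call $(u,f,g)$ *admissible* if $u\in C$ and the two conclusions of Lemma 3 hold for all $i$ and $h$. The admissible triples form a compact set that is closed under continuation.

Every admissible triple has a history on the path of $g$ with $e(h)>0$. Otherwise each $(g_i,f_i)$ would agree with $g$ on that path, giving $g\in E(u)$ although $u\notin N$.

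The functions $\Phi_m=E_g\sum_{t<m}e(h^t)$ are continuous in the triple and nondecreasing in $m$, and at each admissible triple one of them is positive. By compactness there are $m$ and $\kappa>0$ such that $\Phi_m\ge\kappa$ at all admissible triples.

Now fix $f$, a game $u\in C$ outside the null set of Lemma 3, and rational strategies $g$. The bounded variables $Y_k=\sum_{km\le t<(k+1)m}e(h^t)$ satisfy $E[Y_k\mid h^{km}]\ge\kappa$. The strong law for bounded martingale differences gives part (i) with $c=\kappa/m$. ∎

We turn to part (ii). A nonempty compact invariant set is *minimal* if it contains no smaller one. By Zorn's lemma every such set contains a minimal one. As in topological dynamics, a minimal $K$ has a recurrence property.

> **(R)** For each nonempty relatively open $U\subset K$ there are $L_U$ and $p_U>0$ such that every $\sigma\in K$ has a history $h$, of length at most $L_U$ and probability at least $p_U$, with $\sigma^h\in U$.

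Indeed, the members of $K$ that never reach $U$ on their paths form a closed invariant proper subset, which must be empty. The uniform bounds follow by compactness.

We may assume from now on that each $u_i$ takes distinct values at distinct outcomes.

**Lemma 4.** *For almost every $u\in N$ there is a minimal $K\subset E(u)$ such that each player $i$ with $\delta_i>0$ satisfies at least one of the following:*

*(a) $\min_K\psi_i>0$;*

*(b) there are $x\in S(K)$ and $z\in X$, differing only in the action of one player $j\ne i$, such that $u_i(z)>\max\{u_i(x),v_i\}$.*

*Proof.* For $S\subset X$, let $E_S(u)$ consist of the members of $E(u)$ whose paths use only outcomes in $S$. The set $N_S=\{u:E_S(u)\ne\emptyset\}$ is closed. Let $\chi_S$ be the game that pays everyone 0 on $S$ and 1 elsewhere. Lowering payoffs outside $S$ preserves Eq. 4 for such paths, so
$$E_S(u+t\chi_S)\subset E_S(u)\qquad(t>0).$$
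For $S\ne X$, the Borel set of $u\in N_S$ such that $u+\chi_S/k\notin N_S$ for all integers $k\ge1$ therefore meets each line parallel to $\chi_S$ at most once. It is null, and we discard it for each $S$.

Given a remaining $u\in N$, choose an inclusion-minimal $S$ with $u\in N_S$. Choose $t>0$ with $u'=u+t\chi_S\in N_S$, and a minimal $K\subset E_S(u')$. Then $K\subset E(u)$, and $S(K)=S$ by the choice of $S$. Let $v_i'\ge v_i$ be the minimax payoff in $u'$. If $v_i'>v_i$, then (a) holds, because $\psi_i\ge\delta_i(v_i'-v_i)$ on $K$.

Suppose that $v_i'=v_i$. Let $q$ minimax $i$ in $u'$, and let $a$ be a best reply to $q$ in $u$. Then
$$v_i\le u_i(a,q)\le u_i'(a,q)\le v_i.$$
Thus $(a,q)$ is supported in $S$, and $b_i(q)=u_i(a,q)=v_i$.

If $q$ is not pure, let $z$ be $i$'s best outcome in this support, so that $u_i(z)>v_i$. Changing the action of one randomizing opponent within his support gives the required $x$.

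If $q$ is pure, take $x=(a,q)$ and obtain $z$ by changing any one opponent's action. Since $a$ is the unique best reply to $q$, the inequality $u_i(z)<u_i(x)$ would let that opponent push $b_i$ below $v_i$ by a small change in his mixture. So $u_i(z)>u_i(x)=v_i$. ∎

Fix such $u$ and $K$, and a player $i$ with $\delta_i>0$. Through Lemma 6 we drop the subscript from $u_i,\delta_i,\pi_i,b_i,\psi_i$, and subtract a constant from $i$'s payoffs so that $v_i=0$.

Let $x^*$ be his best outcome and $\bar u=u(x^*)$. The opponents can prevent $x^*$, so $\bar u>0$. Let $*$ denote the profile that always plays $x^*$; then $\psi(*)=\delta\bar u$. Put
$$V=\max_Ku\cdot\pi,\qquad\mu=\min_K\psi\ge0.$$
Say that a player *mixes* if his first move is not pure under some member of $K$. If $V=\bar u$, then some member of $K$ has the constant path $x^*$, and by minimality all do. In that case $\mu=\delta\bar u$ and no one mixes.

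Choose $x\in S(K)$ and $z\ne x$ differing only in the action of one opponent $j$. If $\mu=0$, choose them as in Lemma 4(b). Let $O$ be the set that Lemma 2 gives for $x$ and $j$.

We now describe what $i$ will believe as a trial comes to an end. These beliefs need not be correct. A *script* for $\sigma\in K$ is a tree of histories, called nodes, with a forecast $p(h)\in\Delta_{-i}$ and one prescribed action at each node. The children of $h$ arise by combining the prescribed action with the actions in the support of $p(h)$. Each node inherits a label in $K\cup\{*\}$, and the root inherits $\sigma$. A node that inherits $\tau$ is of one of three kinds.

- An *ordinary node* keeps the label $\tau$. The forecast is $\tau_{-i}(\varnothing)$, the prescribed action lies in the support of $\tau_i(\varnothing)$, and the child $hy$ inherits $\tau^y$.
- A *jump* is allowed when $\tau\in K$. The node takes the label $*$ and is then treated as ordinary. Its *direction* is $\pi(*)-\pi(\tau)$.
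- A *detour* of size $\theta$ to $\tau'\in K\cup\{*\}$ is allowed when $\tau\in O$. The node keeps the label $\tau$, and $x_i$ is prescribed. The forecast is $\tau_{-i}(\varnothing)$, except that $j$ plays $z_j$ with probability $\theta$ and $x_j$ otherwise. The child $hy$ inherits $\tau'$ if $y_j=z_j$, and $\tau^y$ otherwise. The *direction* is
$$F(\tau,\tau')=(1-\delta)\,\big(x_i\otimes z_j\otimes\tau_{-ij}(\varnothing)\big)+\delta\pi(\tau')-\pi(\tau),$$
where $\otimes$ forms the product distribution on $X$.

Only finitely many nodes may be jumps or detours. Let $m(h)$ be the discounted outcome distribution from $h$ on, when $i$ follows the prescriptions and the opponents follow the forecasts. Let $P$ denote the corresponding probabilities. Seen from $h$, a jump at $h'$ has *weight* $\delta^{|h'|-|h|}P(h'\mid h)$, and a detour at $h'$ has $\theta$ times this weight. If $h$ inherits $\tau$, then
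$$m(h)=\pi(\tau)+\sum(\text{weight})\times(\text{direction}),\tag{5}$$
where the sum is over the jumps and detours at or below $h$. When there are none, Eq. 5 follows by iterating the neutrality identity. The general case follows by backward induction.

The *shift* of the script is $m(\varnothing)-\pi(\sigma)$. The *slack* at $h$ is $u\cdot m(h)-(1-\delta)b(p(h))$. At nodes labeled $*$ the slack is $\delta\bar u$. A *family of endings* consists of one script for each $\sigma\in K$, such that all nodes from some common depth on are labeled $*$ and all slacks have a common positive lower bound.

Let $D$ be the linear span of all the vectors $F(\tau,\tau')$. Since $F(\tau,*)-F(\tau,\tau')=\delta(\pi(*)-\pi(\tau'))$, the space $D$ contains every direction and hence every shift.

To preserve earlier indifferences we need endings that all have the same shift. We first achieve this approximately.

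**Lemma 5.** *Suppose that $i$ mixes. There is $\zeta\in D$, with either $u\cdot\zeta>0$ or else $\zeta=0$ and $\mu>0$, such that the following holds. For every small $\varepsilon>0$ there are $\kappa\in(0,\varepsilon]$ and a family of endings whose shifts lie within $\varepsilon\kappa$ of $\kappa\zeta$.*

*Proof.* We have $V<\bar u$, and $\delta\ge1/2$ by Eq. 3. It suffices to obtain an error $O(\varepsilon\kappa)$, with a constant independent of $\varepsilon$ and $\sigma$.

For a nonempty open $U\subset K$, put $\omega_U=\delta^{L_U}p_U$. Starting from any label in $K$, we can prescribe $i$'s actions along the history given by (R). This reaches a node with label in $U$ whose discounted probability is at least $\omega_U$. We call this *steering to $U$*. Nodes not otherwise specified below are ordinary.

*Case 1: $\mu>0$.* Take $\zeta=0$ and $\kappa=\varepsilon$, and use only ordinary nodes.

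*Case 2: $\mu=0$ and some opponent mixes.* There are $\alpha>0$ and a nonempty open $W\subset K$ on which that opponent gives no action first-period probability above $1-\alpha$. If we steer to $W$, each node $L_W+1$ periods later has conditional probability at most $\max(1-p_W,1-\alpha)<1$. By repeating this, we make the probabilities of all nodes of depth $L'$ tend to zero as $L'\to\infty$, uniformly in $\sigma$.

Fix $\tau_0\in K$ and put $\zeta=\pi(*)-\pi(\tau_0)$, so that $u\cdot\zeta>0$. Let $U=\{\tau\in K:|\pi(\tau)-\pi(\tau_0)|<\varepsilon\}$. Choose $L'$ so that every node of depth $L'$ has probability at most $\varepsilon\omega_U$, and so that $\kappa=\delta^{L'}\omega_U\le\varepsilon$.

Take these nodes one at a time. From each, steer to $U$ and place a jump there. Stop when the total weight, seen from the root, first reaches $\kappa$. It does reach $\kappa$, since using all the nodes would give at least $\delta^{L'}\omega_U$. It overshoots by at most $\varepsilon\kappa$. Every direction used is within $\varepsilon$ of $\zeta$, so the shift is $\kappa\zeta+O(\varepsilon\kappa)$.

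*Case 3: $\mu=0$ and no opponent mixes.* For $\tau\in O$ the opponents play $x_{-i}$, and neutrality gives $\pi(\tau)=(1-\delta)\mathbf 1_x+\delta\pi(\tau^x)$. Hence
$$u\cdot F(\tau,*)\ge(1-\delta)(u(z)-u(x))>0.$$
Fix $\tau_0\in O$ and put
$$\zeta=F(\tau_0,*),\qquad U=\{\tau\in O:|F(\tau,*)-\zeta|<\varepsilon\},\qquad\kappa=\min(\varepsilon,\omega_U/2).$$
Steer to $U$ and place there one detour to $*$ of weight $\kappa$. Its size $\theta$ is at most $1/2$, and the shift is within $\varepsilon\kappa$ of $\kappa\zeta$.

Ordinary nodes have nonnegative slack by Eq. 5. So does the detour node. Indeed, $u(z)>0$, $\delta\bar u\ge(1-\delta)b(z_{-i})$, and $b$ is convex in $j$'s mixture, so
$$\begin{aligned}u\cdot m(h)&=(1-\theta)\,u\cdot\pi(\tau)+\theta[(1-\delta)u(z)+\delta\bar u]\\&\ge(1-\delta)[(1-\theta)b(x_{-i})+\theta b(z_{-i})]\ge(1-\delta)b(p(h)).\end{aligned}$$

*Completion in all cases.* Choose a common depth $L$, beyond all the jumps and detours placed so far, with $\delta^L\le\varepsilon\kappa$. Place a jump at every node of depth $L$ not yet labeled $*$. This changes the shift by $O(\varepsilon\kappa)$.

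At a node labeled in $K$, the slack is nonnegative if we omit the jump terms of Eq. 5. From such a node, play meets a jump by depth $L$ with probability at least $1/2$. The slack is therefore at least $\delta^L(\bar u-V)/2$. ∎

**Lemma 6.** *There is a family of endings whose shifts $k(\sigma)$ satisfy $\inf_\sigma u\cdot k(\sigma)>-\mu$. If $i$ mixes, it can be chosen so that $k(\sigma)$ is independent of $\sigma$.*

*Proof.* If $i$ does not mix, jump at the root. Then $u\cdot k(\sigma)\ge\bar u-V\ge0$, and either $\bar u>V$ or $\mu>0$.

Suppose that $i$ mixes. We cancel the errors of Lemma 5 by placing small detours ahead of its endings. Choose a basis $F(\tau_l,\tau_l')$, $l=1,\dots,r$, of $D$, and let $\bar F$ be its sum. By continuity there are $\rho>0$ and neighborhoods $O_l\subset O$ of $\tau_l$ with the following property. If each $\tau_l$ is replaced by any member of $O_l$, the vectors remain a basis of $D$, and every vector of $D$ within $\rho$ of $\bar F$ has all its coordinates in $[1/2,2]$. Shrink the $O_l$ so that the first-period probability of $x$ is bounded away from zero on them.

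Apply (R) $r$ times. Every $\sigma\in K$ then has a history that passes successively through $h_1,\dots,h_r$, with $\sigma^{h_l}\in O_l$ and with outcome $x$ just after each $h_l$. Its length is at most $L_0$ and its probability at least $p_0>0$, where these bounds do not depend on $\sigma$.

Prescribe $i$'s actions along this history. At $h_l$ place a detour of size $\theta_l$ to $\tau_l'$, and call its direction $F_l$. Let all other nodes of depth less than $L_0$ be ordinary. To each node of depth $L_0$ that inherits a label in $K$, attach the ending that Lemma 5 gives for that label.

Put $\eta=2\varepsilon\kappa/\rho$. The implied constants below do not depend on $\sigma$, $\varepsilon$, or $\kappa$. The weights of the new detours are
$$w_l=\delta^{|h_l|}P_l\,\theta_l\prod_{l'<l}(1-\theta_{l'}),$$
where $P_l\ge p_0$ does not depend on the sizes. For small $\varepsilon$ we can solve these equations recursively. Every $w\in[\eta/2,2\eta]^r$ is thus realized by sizes $\theta_l=O(\eta)$ that depend continuously on $w$.

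An attached ending is reached with probability $1-O(\eta)$. By Eq. 5 the total shift is
$$\sum_lw_lF_l+\delta^{L_0}\kappa\zeta+\xi(w),$$
where $\xi(w)\in D$ is continuous in $w$ and $|\xi(w)|\le\varepsilon\kappa+O(\eta\kappa)$. For small $\varepsilon$ this bound is at most $\rho\eta$.

The map sending $w$ to the coordinates of $\eta\bar F-\xi(w)$ in the basis $(F_l)$ therefore takes $[\eta/2,2\eta]^r$ continuously into itself. By Brouwer's theorem it has a fixed point. At that point the shift equals
$$k=\eta\bar F+\delta^{L_0}\kappa\zeta,$$
which is independent of $\sigma$.

It remains to check the inequalities. The new detours change payoffs and forecasts by $O(\eta)=O(\varepsilon\kappa)$. By Eq. 5, the slack at any node of depth less than $L_0$ labeled in $K$ is at least
$$\mu+\delta^{L_0}\kappa\,u\cdot\zeta-O(\varepsilon\kappa).$$
The same lower bound holds for $\mu+u\cdot k$. Under either alternative of Lemma 5 it is positive for small $\varepsilon$. Every other node is labeled $*$ or belongs to an attached ending. ∎

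We now restore the subscripts and define a trial. A *block* consists of a neutral profile $\sigma$, integers $T,\ell\ge1$, and three items for each player $i$. These are a forecast at every history of length less than $T+\ell$, a set of such histories called his nodes, and a nonempty set of prescribed actions at each node. We require the following.

- **(B1)** Every $h$ on the path of $\sigma$ with $|h|<T$ is a node, and the prescribed set there is the support of $\sigma_i(h)$. The forecast is $\sigma_{-i}(h)$ if $\delta_i>0$, and is within $1/T$ of it if $\delta_i=0$.
- **(B2)** At a node, a prescribed action combined with opponents' actions of positive forecast probability leads to a node or to the end of the block.
- **(B3)** From any node, all ways of following the prescriptions give the same expected discounted outcome vector over the rest of the block, computed with $i$'s forecasts.

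The histories in (B1) form the *main part*. The *waste* of the block is $\ell/(T+\ell)$.

A block presents each player with a finite-horizon decision problem. A game *accepts* the block if, for each player and each of his nodes, some prescribed action is optimal in that problem. By (B2) and (B3), all prescribed actions are then optimal. The game *strictly accepts* the block if only prescribed actions are optimal at the nodes. Strict acceptance is an open condition on $u$.

**Lemma 7.** *Almost every $u\in N$ strictly accepts blocks of arbitrarily small waste.*

*Proof.* Take $K$ from Lemma 4 and any $\sigma\in K$. We find one $\ell$ that works for all $T$.

First let $\delta_i>0$, and normalize $v_i=0$. Take the endings of Lemma 6, with common depth $L$. Let $\beta>0$ be a lower bound both for their slacks and for the numbers $\mu+u_i\cdot k(\tau)$, $\tau\in K$. Choose $\ell>L$ so large that $\delta_i^{\ell-L}\bar u<\beta$, simultaneously for all such players.

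Define the main part by (B1). To each on-path $h$ of length $T$, attach the ending for $\sigma^h$, cut off after $\ell$ periods. At all other histories let $i$ forecast that he is minimaxed. Condition (B2) is clear. Following the prescriptions from $h$ in the main part gives the vector
$$\pi_i(\sigma^h)+\delta_i^{T-|h|}\big(E[k(\sigma^{h^T})\mid h]-\delta_i^\ell\mathbf 1_{x^*}\big).\tag{6}$$
If $i$ mixes, then $k$ is constant, so (B3) holds. If he does not mix, there is only one way to follow the prescriptions.

An unprescribed action at a node with forecast $p$ yields at most $(1-\delta_i)b_i(p)$, because it is followed by minimax forecasts. Obedience yields strictly more:

- In the main part, by Eq. 6, it yields more by at least $\mu+\delta_i^{T-|h|}(\beta-\mu-\delta_i^\ell\bar u)>0$.
- At depth at most $L$ in an ending, the cut costs at most $\delta_i^{\ell-L}\bar u$, which is less than the slack.
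- At greater depths, obedience gives $i$ his unique best outcome in every remaining period.

Now let $\delta_i=0$. By Eqs. 3 and 4, at each $h$ in the main part $\sigma_i(h)$ is a pure best reply $a$ to $\sigma_{-i}(h)$. Put
$$\varphi_a(q)=u_i(a,q)-\max_{a'\ne a}u_i(a',q).$$
A function on $\Delta_{-i}$ has only countably many local maximum values, since each is its maximum on some member of a countable base. Adding a constant to $u_i(a,\cdot)$ adds that constant to $\varphi_a$. Hence the set of $u_i$ for which 0 is a local maximum value of $\varphi_a$, which is semialgebraic, is null by Fubini's theorem.

Outside these null sets there is a forecast within $1/T$ of $\sigma_{-i}(h)$ to which $a$ is the unique best reply. Use it at $h$. Make every other history a node with forecast $x^*_{-i}$ and prescription $x_i^*$, where $x^*$ is $i$'s best outcome. Conditions (B1)–(B3) and strict acceptance then hold for $i$. Letting $T\to\infty$ proves the lemma. ∎

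*Proof of part (ii).* For each positive integer $m$, consider the open sets of games that strictly accept the various blocks of waste less than $1/m$. By Lindelöf's theorem, countably many of them have the same union. Lemma 7 therefore gives one list $B_1,B_2,\dots$ such that almost every $u\in N$ strictly accepts listed blocks of arbitrarily small waste.

*The forecasts.* Divide time into rounds of predetermined lengths. Forecasts in a round ignore all earlier rounds. Round $r$ has three stages.

1. For each of $B_1,\dots,B_r$, each player $i$, and each of his nodes $h$ in that block, there is a *test*. It lasts as many periods as remain in the block after $h$. Player $i$ uses the block's forecasts, as if the history were $h$ followed by the play within this test. The others use constant forecasts. The test is passed if $i$'s first action is prescribed at $h$.
2. There is a pause of $A_r\ge r$ periods, with constant forecasts.
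3. The least wasteful block that passed all its tests is selected, with ties broken by index. If none passed, $B_1$ is selected. Its forecasts are used, starting afresh each time it ends, for $M_r$ periods. Here $M_r$ is a multiple of the lengths of $B_1,\dots,B_r$.

*The strategies.* In the main part of a block in stage 3, player $i$ uses $\sigma_i(h)$ if this mixture is optimal. At all other times he uses his first optimal action in some fixed order. These strategies are rational by dynamic programming, and each uses only the player's own payoffs.

What happens in one repetition in stage 3 affects no forecast after that repetition. So the optimal actions there are those of the block's finite problem. If the game accepts the selected block, play follows $\sigma$ for the first $T$ periods of each repetition, with $e\le n/T^2$.

*The pauses.* Play in a test affects no forecast outside that test until the pause is over. Hence $i$'s first action is optimal in the block's problem at $h$ up to a loss of
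$$\delta_i^{A_r}(\max u_i-\min u_i).\tag{7}$$
This tends to zero, so every strictly accepted block passes in all late rounds.

Let $Z_r$ be the set of games that fail to accept one of $B_1,\dots,B_r$, even though at every node of that block some prescribed action has loss at most the amount in Eq. 7. As $A_r\to\infty$ with $r$ fixed, these Borel sets decrease to the empty set. Choose $A_r$ so that $Z_r$ has standard Gaussian measure at most $2^{-r}$. By the Borel–Cantelli lemma, almost every game lies in only finitely many $Z_r$.

Thus, for almost every $u\in N$, the selected blocks are eventually all accepted and their waste tends to zero. In particular their values of $T$ tend to infinity.

*The averages.* Let $R_r$ be the length of stages 1 and 2 of round $r$, plus the greatest length of $B_1,\dots,B_r$. These numbers do not depend on the $M$'s, so we may take $M_r\ge rR_{r+1}$. Tests, pauses, and any unfinished repetition then occupy a vanishing fraction of elapsed time. Eq. 1 follows.

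For Eq. 2, fix $u$ and consider a history $h$ in the main part of any accepted block, with $T-|h|\ge m$. Obedience is optimal, and it pays $u_i\cdot\pi_i(\sigma^h)+O(\delta_i^m+1/m)$. Comparing it with repeated one-period best replies gives
$$\psi_i(\sigma^h)\ge-O(\delta_i^m+1/m),$$
uniformly over accepted blocks. The same estimate applies at later on-path histories, so every limit of such continuations $\sigma^h$ as $m\to\infty$ belongs to $E(u)$. By Lemma 1 and compactness, $d(\sigma(h),Q(u))\to0$ uniformly as $m\to\infty$. For each fixed $m$, such histories account for a fraction of time tending to one. This gives Eq. 2 and completes the proof of the theorem. ∎

**Proof of Corollary 1.** Let $\sigma$ be any equilibrium of a game $u\in C_\lambda$. On its path put $Z_i(h)=(u_i\cdot\pi_i(\sigma^h)-v_i)/(1-\delta_i)$. By Eq. 4,
$$Z_i(h)\ge b_i(\sigma_{-i}(h))-v_i\ge0.$$
Also $Z_i(h)=u_i(\sigma(h))-v_i+\delta_iE[Z_i(hx)]$, where $x$ is drawn from $\sigma(h)$. Adding over the two players and using $u_1+u_2\le\lambda$, we get
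$$(1-\bar\delta)\sup(Z_1+Z_2)\le\lambda-v_1-v_2.$$
Hence $(1-\bar\delta)(b_1+b_2)\le\lambda-\bar\delta(v_1+v_2)$ along the path. Since $v_1+v_2\ge-\lambda$ and $b_1+b_2\ge\Gamma-\lambda$, it follows that
$$Q(u)\subset\bar Q:=\{q:(1-\bar\delta)\Gamma(q)\le2\lambda\}.$$

If $u\in N$, Lemma 2 applied to $E(u)$ shows that for each $j$ some $q\in Q(u)$ has $q_j$ pure. Then $(1-\bar\delta)\gamma\le2\lambda$, which proves the first claim of (a).

If $x$ is a pure saddle point, it remains a one-shot equilibrium whenever each player's largest perturbation falls on $x$. This event has positive measure, and repeating $x$ is a neutral equilibrium. That proves the second claim.

Under the hypothesis of (b), the compact set $\bar Q$ contains only completely mixed profiles. We claim that every admissible triple has an on-path history with $g(h)\notin\bar Q$. Otherwise every history is on the path, and player 1 always uses all his actions. Fix one of them, $a$, and let $M$ be the supremum over $h$ of its weight in $\pi_1((g_1,f_1)^h)$. Neutrality applied to $a$ gives $M\ge1-\delta_1>0$. Applied to another action it gives $M\le\delta_1M$, a contradiction.

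The proof of part (i) now applies with $d(g(h),\bar Q)^2$ in place of $e(h)$, and this quantity is at most $d(g(h),Q(u))^2$. ∎

**Proof of Corollary 2.** Call the actions $\pm1$. Write $u_1=x_1x_2+\omega_1$ and $u_2=-x_1x_2+\omega_2$, where $|\omega_i(x)|\le\rho=\lambda/2$. Write $\pi$ for $\pi_1=\pi_2$. Suppose that $u\in N$ and $\rho\le2\varepsilon$. For $\sigma\in E(u)$, let $y(\sigma)$ be the mean of $x_1x_2$ under $\pi(\sigma)$, and let $Y=\max_{E(u)}|y|$.

By Lemma 2, some $\sigma\in E(u)$ begins with a pure outcome $x$. Then $y(\sigma)=\pm\varepsilon+\delta y(\sigma^x)$, where $\delta=1-\varepsilon$. Hence $Y\ge\varepsilon/2$.

Now take $\sigma$ with $|y(\sigma)|=Y$. Its first move is pure. For a randomizing player would have an action making $y(\sigma)E[x_1x_2]\le0$ in the first period, and neutrality would give $Y\le\delta Y$.

Each player gets at least $v_i\ge-\rho$, so $Y\le2\rho\le1/2$ for small $\varepsilon$. The two matching outcomes therefore have total mass at least $1/4$ under $\pi(\sigma)$, as do the two others. For a pair of total mass $s\ge1/4$, the sum of $|\pi(\sigma)(x)-1/4|$ over the pair is at most $s$. So $\pi(\sigma)$ is within 1 of the uniform distribution in $\ell^1$, and
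$$\omega_i\cdot\pi(\sigma)\le\bar\omega_i+\rho,$$
where $\bar\omega_i$ is the average of $\omega_i$ over the four outcomes.

A payoff function $c_0+c_1x_1+c_2x_2+c_3x_1x_2$ with $|c_1|,|c_2|\le|c_3|$ has value $c_0-c_1c_2/c_3$. Hence $v_i=\bar\omega_i+O(\varepsilon^2)$. Apply Eq. 4 to the player whom $y(\sigma)$ disfavors:
$$-Y+\bar\omega_i+\rho\ge\varepsilon(1-\rho)+\delta\bar\omega_i-O(\varepsilon^2).$$
This gives $\rho\ge3\varepsilon/2-O(\varepsilon^2)$, which is the first claim.

For the second, take $\omega_1=\omega_2=\rho'x_1$ with $0<\rho'<1$. Both minimax payoffs are zero. Let player 1 always play $+1$ while player 2 alternates. Along this deterministic path,
$$\psi_i\ge\rho'-\frac{\varepsilon}{1+\delta}-\varepsilon(1+\rho').$$
The right side is positive as soon as
$$\rho'>\frac{\varepsilon(2+\delta)}{\delta(1+\delta)}=\frac{3\varepsilon}2+O(\varepsilon^2).$$
The path gives only finitely many inequalities, so a neighborhood of this game lies in $N$. If $\lambda\ge3\varepsilon+A\varepsilon^2$ with $A$ large enough, we can choose such a $\rho'$ below $\lambda/2$. The game is then interior to $C_\lambda$. ∎
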